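# NEARLY TIGHT CONDITIONAL LOWER BOUNDS FOR THE INTEGRAL MAXIMUM BALANCED FLOW PROBLEM

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study the maximum balanced flow problem with rational balancing rates when the flow has to be integral. For real flows, the cost of Nakayama's binary search is logarithmic in the capacities and in the denominators of the rates. We ask what replaces these logarithms for integral flows. Let the rates have numerators at most $Z$ and denominators at most $H$, where $Z\le H$ is a function of $H$ satisfying a mild regularity condition. Under the Exponential Time Hypothesis, deciding whether a nonzero integral balanced flow exists needs $2^{\Omega(H\log(2Z)/\log H)}$ time, even in a series-parallel network. A randomized algorithm solves the problem in any network in $2^{O(H\log(Z\log H)/\log H)}$ time, up to a polynomial factor. The two exponents have the same order when $Z\ge\log H$, and always agree within a factor $O(\log\log H)$. Under the Strong Exponential Time Hypothesis, we also show that testing the flow values one by one has essentially optimal dependence on the largest capacity and on the common denominator of the rates, even in a network with two vertices.

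## 1. Introduction

Minoux [8] introduced balanced flows as a model of reliable communication. In such a flow no arc $a$ carries more than a prescribed share $\alpha(a)$ of the total value. Write $\alpha(a)=\zeta(a)/\eta(a)$ in lowest terms. Let $\zeta^*$, $\eta^*$ and $c^*$ be the largest numerator, denominator and capacity, and let $\lambda$ be the least common multiple of the denominators.

Polynomial algorithms for a constant rate were given by Minoux [8] and Nakayama [10]. For arbitrary rational rates, Nakayama [11] found a maximum real flow by binary search on its value in $O(\max\{\log c^*,m\log\eta^*,nm\}\,T(n,m))$ time. Here $T(n,m)$ is the cost of one maximum flow computation with $n$ vertices and $m$ arcs. Fujishige et al. [4] showed that the real problem is equivalent to the weighted minimax flow problem, whose integer weights $w(a)$ correspond to the unit fractions $\alpha(a)=1/w(a)$. Ichimori and Nishida [5] gave a polynomial algorithm for that problem.

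The capacities in [11] are integers, so it is natural to ask for an integral flow. The closest earlier work is by Zimmermann [15], who proved that the integral problem is NP-hard in general and strongly polynomial in Minoux's case. Related NP-hardness results concern simultaneous Diophantine approximation (Lagarias [7]), and response times and mixing sets (Eisenbrand and Rothvoß [2,3]). NP-hardness leaves open how much of the mild dependence on $c^*$ and $\eta^*$ in [11] can be kept, and we know of no earlier matching bounds.

The purpose of this paper is to give such bounds. We use the Exponential Time Hypothesis (ETH) and its strong form (SETH), stated in Section 2. Logarithms are to base 2, and factors polynomial in the input length are omitted in this list.

(a) Under ETH, networks with $\eta^*\le H$ and $\zeta^*\le Z(H)$ need $2^{\Omega(H\log(2Z)/\log H)}$ time. This holds for every efficiently computable $Z$ with $1\le Z(H)\le H$ and $Z(H+1)\le2Z(H)$. It holds for deciding whether the optimum is positive, and hence for approximation within any factor (Theorem 7).

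(b) A randomized algorithm solves the problem in $2^{O(H\log(Z\log H)/\log H)}$ time (Theorem 11).

(c) The problem can be solved in $\min\{c^*,\lambda\}$ time (Proposition 2). Under SETH it cannot be solved in $\max\{c^*,\lambda\}^{1-\varepsilon}$ time for any $\varepsilon>0$, even with two vertices (Theorem 10).

Thus, under ETH, the optimal exponent is $\Theta(H\log Z/\log H)$ throughout the range $\log H\le Z\le H$. Unrestricted numerators cost $2^{\Theta(H)}$, whereas unit fractions cost only $2^{o(H)}$. For $Z<\log H$, a factor of at most $O(\log\log H)$ in the exponent remains open.

Encoding truth assignments by residues modulo primes is an old idea, used by Stockmeyer and Meyer [14]. The difficulty in (a) is that a cut gives a periodic condition on the flow value only when its rates, which are all positive, sum to exactly 1. Moreover, the residues 0 and 1 satisfy every condition that we use. Section 3.1 overcomes these restrictions while storing $\Omega(\log 2Z)$ bits in each of $\Omega(H/\log H)$ primes. Result (b) uses the integer programming algorithm of Reis and Rothvoss [12].

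## 2. The Integral Maximum Balanced Flow Problem

We use the model of [11]. A network $N=(G=(V,A),c^o,c_o,\alpha,\beta,s,t)$ has nonnegative integral upper and lower capacities $c^o,c_o$, integral offsets $\beta$, and rational rates $0<\alpha(a)\le1$. Parallel arcs are allowed. Let $\ell$ be the binary input length. The problem is

$(IP)$: Maximize $y\ge0$ over integral flows $f$ of value $y$ from $s$ to $t$ such that

$$c_o(a)\le f(a)\le\min\{c^o(a),\ \alpha(a)y+\beta(a)\}\qquad(a\in A).\tag{1}$$

An integer $y\ge0$ is *attainable* if such a flow exists. Let $f^I$ be the optimal value of $(IP)$, and $f^*$ the optimal value when real flows are allowed.

**PROPOSITION 1.** There is a finite family of triples $(K,W,\omega)$, with $K\subseteq A$, $W\in\mathbf Z$ and $\omega\in\{-1,0,1\}$, having the following property. For reals $y\ge0$ and $z(a)$ $(a\in A)$, a flow of value $y$ with $c_o(a)\le f(a)\le\min\{c^o(a),z(a)+\beta(a)\}$ exists if and only if

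$$\sum_{a\in K}z(a)+W\ge\omega y\quad\text{for all triples of the family.}\tag{2}$$

An integer $y\ge0$ is attainable if and only if (2) holds for $z(a)=\lfloor\alpha(a)y\rfloor$.

(Proof) Add an arc $(t,s)$ with both bounds equal to $y$. By Hoffman's theorem [13], a circulation exists if and only if each lower bound is at most the corresponding upper bound and, for each vertex set, the entering lower bounds sum to at most the leaving upper bounds. Expanding the minima gives (2). If the bounds are integral, the circulation can be chosen integral. $\square$

In particular, one maximum flow computation tests whether $y$ is attainable.

**PROPOSITION 2.** If $(IP)$ is feasible, then $f^*-(m+1)\lambda<f^I\le f^*$. Hence, after computing $f^*$, we can solve $(IP)$ by $O(m\min\{c^*,\lambda\})$ tests.

(Proof) Let $y$ be attainable and suppose that $y'=y+\lambda\le f^*-m\lambda$. It suffices to show that $y'$ is attainable. Take a triple in (2) and put $U=\sum_{a\in K}\alpha(a)-\omega$. Passing from $y$ to $y'$ changes the slack by $U\lambda$, so the inequality is preserved if $U\ge0$. Otherwise $U\le-1/\lambda$. Since $Uf^*+W\ge0$, the slack at $y'$ is at least
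$$Uy'+W-m\ge(f^*-y')/\lambda-m\ge0.$$
The number of tests follows because also $f^*\le mc^*$. $\square$

ETH asserts that, for some $\delta_0>0$, satisfiability of 3-CNF formulas with $\nu$ variables cannot be decided in $O(2^{\delta_0\nu})$ time. SETH asserts that for each $\varepsilon>0$ there is $w$ such that satisfiability of $w$-CNF formulas cannot be decided in $O(2^{(1-\varepsilon)\nu})$ time [6]. We take both to cover randomized algorithms with bounded error. Our reductions are deterministic.

We use Bertrand's postulate and the following standard estimates [9], in which $p$ denotes a prime:

- There are $\Theta(x/\log x)$ primes up to $x$, and the same holds for primes $p\equiv1\pmod6$.
- $\operatorname{lcm}(1,\dots,k)=2^{O(k)}$.
- $\sum_{p\le x}1/p=\ln\ln x+\text{const}+O(1/\log x)$.

We also need the following theorem, which builds on the method of Dadush [1].

**THEOREM 3 [12].** Let a convex body in $\mathbf R^d$ be given by a separation oracle and lie in the ball of radius $r$ about the origin. A randomized algorithm finds an integer point in it, or decides that there is none, in time $(\log2d)^{O(d)}$ times a polynomial in $\log r$ and the cost of the oracle.

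## 3. Networks and Algorithm for the Integral Problem

We describe three constructions here and prove their properties in Section 4.

Part 1: Network $I$ encodes a formula with small numerators and denominators.

Part 2: Network $II$ encodes a formula with two vertices and a small range of flow values.

Part 3: The algorithm reduces $(IP)$ to integer programs of dimension $O(H/\log H)$.

Both networks have $c_o=\beta=0$.

### 3.1 Network of Part 1

Put $\langle x\rangle=x-\lfloor x\rfloor$. For a list $R$ of rates, with repetitions allowed, define
$$\Phi_R(y)=\sum_{\alpha\in R}\langle\alpha y\rangle .$$
A *condition* is a pair $(R,W)$ in which the rates of $R$ sum to 1 and $W$ is a positive integer. An integer $y$ *satisfies* it if $\Phi_R(y)\le W$. For such a list,

$$\Phi_R(y)=y-\sum_{\alpha\in R}\lfloor\alpha y\rfloor\in\mathbf Z.\tag{3}$$

Given a set of conditions and an integer $\Lambda\ge2$, their *chain* consists of the following bundles of parallel arcs, joined in series from $s$ to $t$:

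- for each condition $(R,W)$, a bundle with one arc of capacity $\Lambda$ for each rate of $R$, and one further arc of rate 1 and capacity $W$;
- a bundle of three arcs of rate $1/2$ and capacity $\Lambda$;
- a single arc of rate 1 and capacity $\Lambda-1$.

A *register* for a prime $p$ stores a symbol in the residue of $y$ modulo $q=Lp$, where $L$ is 3 or 6. It has a set of conditions, a set $\Sigma$ of symbols, and a set of *proper* residues, each carrying a symbol. For each $j\in\Sigma$ it also has a *test list* $R_j$, whose rates sum to $1/3$, and a *level* $h_j$. All denominators divide $q$. We use two types.

**Register of type A.** Let $B\ge7$ and $p\ge7B^2$ be primes. Put $L=3$ and $q=3p$.

For $0\le i\le B$, define $y_i\in\{0,\dots,q-1\}$ by $By_i\equiv i\pmod q$. Thus $y_0=0$ and $y_B=1$. For $1\le j<B$, define $\zeta_j\in\{1,\dots,B-1\}$ by $j\zeta_j\equiv q\pmod B$.

For $1\le\zeta\le B$ and $e\in\{p,q\}$, let $R(\zeta,e)$ consist of $\lfloor e/\zeta\rfloor$ copies of $\zeta/q$, together with one rate $(e\bmod\zeta)/q$ if this is nonzero. Its sum is $e/q$. Put $h(j,e)=\lfloor e/\zeta_j\rfloor(B-1)/B$.

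- The symbols are $\Sigma=\{j:1\le j<B,\ j\equiv2B\pmod3\}$.
- The proper residues are the $y_j$ with $j\in\Sigma$, and $y_j$ carries $j$.
- The conditions are $(R(B,q),1)$ and, for each $j\in\{1,\dots,B-1\}\setminus\Sigma$, the pair $(R(\zeta_j,q),\lceil h(j,q)\rceil-1)$.
- The test lists and levels are $R_j=R(\zeta_j,p)$ and $h_j=h(j,p)$.

All numerators are at most $B$, and $|\Sigma|\ge\lfloor(B-1)/3\rfloor\ge2$.

**Register of type U.** Let $p\ge19$ be a prime with $p\equiv1\pmod6$. Put $L=6$ and $q=6p$.

- The symbols are $\Sigma=\{3,4\}$.
- The proper residues are $pu+r$ with $u\in\Sigma$ and $r\in\{0,1\}$, and $pu+r$ carries $u$.
- The first condition has $p$ copies of $1/p$, with $W=1$. The second has $p-1$ copies of $1/(2p)$ and $3(p+1)/2$ copies of $1/(3p)$, with $W=p-1$.
- $R_3$ has $2(p-1)/3$ copies of $1/(2p)$ and one copy of $1/(3p)$, and $h_3=(p-1)/3$.
- $R_4$ has $p$ copies of $1/(3p)$, and $h_4=p/3$.

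All these rates are unit fractions.

**Network $I$.** Let $F$ be a 3-CNF formula with $\nu$ variables. Take registers of one type, with a common $B$ in type A, for distinct primes $p_1,\dots,p_\tau$. We require $\tau\ge3$ and $\tau\lfloor\log|\Sigma|\rfloor\ge\nu$.

Step 1: Divide the variables into $\tau$ blocks, possibly empty, of size at most $\lfloor\log|\Sigma|\rfloor$. Give one block to each register, and map $\Sigma$ onto the truth assignments of that block.

Step 2: For each clause, choose three distinct registers whose blocks cover its variables. Consider each triple of their symbols that falsifies the clause. Let $R$ be the concatenation of the three test lists and $h$ the sum of the three levels. Form the condition $(R,\lceil h\rceil-1)$.

Step 3: Output the chain of all register conditions and all conditions of Step 2, with $\Lambda=Lp_1\cdots p_\tau$.

### 3.2 Network of Part 2

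Fix $w$. Let $F$ be a $w$-CNF formula with $\nu$ variables and $\mu\ge1$ distinct nonempty clauses.

**Network $II$.**

Step 1: Take the first $\tau$ primes, with $\tau$ least such that $\sum_i\lfloor\log p_i\rfloor\ge\nu$, and put $\Lambda=p_1\cdots p_\tau$. Divide the variables into blocks of sizes at most $\lfloor\log p_i\rfloor$. Map the residues modulo $p_i$ onto the assignments of block $i$. Each integer $x$ now represents an assignment.

Step 2: For each clause, let $q$ be the product of the primes whose blocks it meets. List all congruences $x\equiv e\pmod q$, $0\le e<q$, that make the clause true. Let $(q_j,e_j)$, $1\le j\le J$, be the concatenation of these lists. Put $Q=\max_j q_j\ge2$ and $D=JQ$.

Step 3: Create $D+J$ arcs from $s$ to $t$, each labelled by a pair $(\gamma(a),b(a))$. For each $j$, two arcs have the labels
$$\left(\frac1{Dq_j},\ \frac{e_j}{q_j}\right),\qquad\left(\frac{q_j-1}{Dq_j},\ -\frac{e_j}{q_j}\right).$$
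Among the remaining $D-J$ arcs, one has the label $(1/D,J-\mu)$ and the others have $(1/D,0)$. Note that $\sum_a\gamma(a)=1$.

Step 4: Put $P=4DQ$, $Y=(J+1)PD\Lambda$ and $b'(a)=(\lceil Pb(a)\rceil+1)/P$. Define
$$\alpha(a)=\gamma(a)+b'(a)/Y,\qquad c^o(a)=\lfloor\alpha(a)Y\rfloor .$$

### 3.3 Algorithm of Part 3

Let $\eta^*\le H$ and $\zeta^*\le Z\le H$, where $H\ge16$. Call a prime $p$ *large* if $H/\log H<p\le H$.

Step 1: Let $M$ be the least common multiple of the integers up to $H$ that have no large prime factor. For each large $p$, put $M_p=\operatorname{lcm}(1,\dots,\lfloor H/p\rfloor)$. Divide the integers $0\le r<pM_p$ into the maximal intervals on which the vector $(\lfloor\zeta r/p\rfloor:1\le\zeta\le Z)$ is constant.

Step 2: A *pattern* consists of a residue $r_0\in\{0,\dots,M-1\}$ and one such interval $[r_p,r'_p]$ for each large $p$. Do the following for every pattern.

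(2.1) Introduce a vector $x$ with coordinates $x_0$ and $x_p$ ($p$ large), and put $y=r_0+Mx_0$. Define affine functions of $x$ by

$$z(a)=\begin{cases}\alpha(a)Mx_0+\lfloor\alpha(a)r_0\rfloor&\text{if $\eta(a)$ has no large prime factor,}\\ \alpha(a)pM_px_p+\lfloor\alpha(a)r_p\rfloor&\text{if the large prime $p$ divides $\eta(a)$.}\end{cases}\tag{4}$$

The prime in the second line is unique because $p>\sqrt H$.

(2.2) For an integer $v\ge0$, let $X(v)$ be the set of real vectors $x$ satisfying (2) with these $y$ and $z(a)$, and
$$v\le y\le mc^*,\qquad r_p\le y-pM_px_p\le r'_p\quad(p\text{ large}).\tag{5}$$
By binary search and Theorem 3, find the largest $v$, if any, for which $X(v)$ has an integer point.

Step 3: Return the largest $v$ found. If there is none, report that $(IP)$ is infeasible.

## 4. The Validity and Complexity

We begin with network $I$.

**PROPOSITION 4.** A positive integer $y$ is attainable in a chain if and only if $2\le y<\Lambda$ and $y$ satisfies all its conditions.

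(Proof) The value $y$ is attainable exactly when the numbers $\min\{c^o(a),\lfloor\alpha(a)y\rfloor\}$ sum to at least $y$ in each bundle. The single arc requires $y<\Lambda$, and then the capacities $\Lambda$ have no effect. The inequality $3\lfloor y/2\rfloor\ge y$ excludes only $y=1$. By (3), the bundle of $(R,W)$ requires $\Phi_R(y)\le\min\{W,y\}$, and $\Phi_R(y)\le y$ always holds. $\square$

**PROPOSITION 5.** Put $\rho=2$ for type A and $\rho=4$ for type U. Every register has the following properties.

(i) All proper residues satisfy its conditions. Any other residue satisfying them is 0 or 1.

(ii) No proper residue is congruent to 0 or 1 modulo $L$. Each symbol is carried by a proper residue congruent to $\rho$ modulo $L$.

(iii) Let $y$ be proper and $j\in\Sigma$. If $y$ carries $j$, then $h_j\le\Phi_{R_j}(y)\le h_j+2$. Otherwise $\Phi_{R_j}(y)\le h_j-5$.

(Proof) Consider type A. By the definition of the lists,

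$$0\le\Phi_{R(\zeta,e)}(y)-\lfloor e/\zeta\rfloor\langle\zeta y/q\rangle<1.\tag{6}$$

From (3) and (6), $\Phi_{R(B,q)}(y)=\big\lceil\lfloor q/B\rfloor\langle By/q\rangle\big\rceil$. The first condition therefore says that $(By\bmod q)\le q/\lfloor q/B\rfloor$. Since $q\ge B^2$, the right side lies in $[B,B+1)$. So this condition admits exactly $y_0,\dots,y_B$.

Let $1\le i,j<B$ and write $By_i=i+k_iq$. Then $k_i\equiv-iq^{-1}\pmod B$, so $\zeta_jk_i\equiv-1\pmod B$ exactly when $i=j$. Since $\zeta_ji<q$,
$$\left\langle\frac{\zeta_jy_i}q\right\rangle=\frac{\zeta_jk_i\bmod B}{B}+\frac{\zeta_ji}{Bq}.$$
For $e\in\{p,q\}$, the last term multiplied by $\lfloor e/\zeta_j\rfloor$ is less than 1. Also $\lfloor e/\zeta_j\rfloor\ge7B$. With (6) we obtain

$$h(j,e)\le\Phi_{R(\zeta_j,e)}(y_j)<h(j,e)+2,\qquad \Phi_{R(\zeta_j,e)}(y_i)<h(j,e)-5\quad(i\ne j).\tag{7}$$

For $e=q$, (7) shows that the condition belonging to $j\notin\Sigma$ excludes $y_j$ and no other member of $y_1,\dots,y_{B-1}$. This proves (i). For $e=p$, (7) gives (iii). Since $By_j\equiv j\pmod3$, every proper residue is congruent to 2 modulo 3, which gives (ii).

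Consider type U. Write a residue as $y=pu+r$ with $0\le u\le5$ and $0\le r<p$. Put $u_2=u\bmod2$ and $u_3=u\bmod3$. Then
$$\left\langle\frac y{2p}\right\rangle=\frac{pu_2+r}{2p},\qquad\left\langle\frac y{3p}\right\rangle=\frac{pu_3+r}{3p}.$$
The two conditions become
$$r\le1,\qquad\frac{p-1}2u_2+\frac{p+1}2u_3+r\le p-1.$$
Their solutions are $r\in\{0,1\}$ and $u\in\{0,3,4\}$, which proves (i). As $y\equiv u+r\pmod6$, symbol 3 occurs in the classes 3 and 4 modulo 6, and symbol 4 in the classes 4 and 5. This proves (ii). Finally,
$$(\Phi_{R_3}(y),\Phi_{R_4}(y))=\begin{cases}\big((p-1+r)/3,\ r/3\big)&(u=3),\\ \big((1+r)/3,\ (p+r)/3\big)&(u=4),\end{cases}$$
and (iii) follows from $p\ge19$. $\square$

By (iii), every level is at least 5. Hence the bounds $\lceil h\rceil-1$ in Step 2 of network $I$ are positive, as required of a condition.

**PROPOSITION 6.** Network $I$ has $f^I>0$ if and only if $F$ is satisfiable.

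(Proof) Suppose that $y$ is proper in all registers, and consider a condition $(R,\lceil h\rceil-1)$ of Step 2. If $y$ carries the three symbols of this condition, then $\Phi_R(y)\ge h>\lceil h\rceil-1$. Otherwise Proposition 5(iii) gives $\Phi_R(y)\le h+2+2-5\le\lceil h\rceil-1$. So $y$ satisfies all conditions of Step 2 exactly when its symbols represent a satisfying assignment.

Let $F$ be satisfiable. In each register choose a proper residue that is congruent to $\rho$ modulo $L$ and carries a symbol representing the required assignment. By the Chinese remainder theorem these are the residues of one integer $0\le y<\Lambda$. It is neither 0 nor 1, so it is attainable by Propositions 4 and 5(i).

Conversely, let $y>0$ be attainable, so that $2\le y<\Lambda$. Suppose $y\equiv e\pmod L$ with $e\in\{0,1\}$. By Proposition 5(ii), $y$ is proper in no register. By (i), $y\equiv e\pmod{Lp_i}$ for all $i$. Thus $y\equiv e\pmod\Lambda$, a contradiction. Therefore $y\not\equiv0,1\pmod L$, and (i) shows that $y$ is proper in every register. Its symbols represent a satisfying assignment. $\square$

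**THEOREM 7.** Assume ETH. There is $\delta>0$ with the following property. Let $Z(H)$ be an integer function, computable in time polynomial in $H$, with $1\le Z(H)\le H$ and $Z(H+1)\le2Z(H)$. Then no algorithm, given $H$ and a chain with $\eta^*\le H$ and $\zeta^*\le Z(H)$, decides whether $f^I>0$ in time
$$2^{\delta H\log(2Z(H))/\log H}\,\ell^{O(1)}.$$

(Proof) Write $Z=Z(H)$ and $E(H)=H\log(2Z)/\log H$. Let $H$ be at least a sufficiently large absolute constant $H_0$.

If $Z<7$, take registers of type U for all primes $p\equiv1\pmod6$ with $19\le p\le H/6$. Each stores one variable.

If $Z\ge7$, let $B$ be the largest prime not exceeding $\min\{Z,H^{1/3}\}$, and take registers of type A for all primes $p$ with $7H^{2/3}\le p\le H/3$. By Bertrand's postulate $B\ge\max\{7,Z^{1/3}/2\}$. So each register stores $\lfloor\log|\Sigma|\rfloor=\Omega(\log2Z)$ variables.

In both cases there are $\Omega(H/\log H)$ registers, and the bounds on numerators and denominators hold. Hence there is an absolute constant $\kappa>0$ such that network $I$ can encode every formula with $\nu\le\kappa E(H)$. Each bundle has $O(H)$ arcs, each register has $O(H)$ conditions, each clause gives $O(H)$ conditions, and $\log\Lambda=O(H)$. The construction thus takes time polynomial in $H$ and the size of $F$.

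Given $F$ with $\nu$ large, choose the least $H\ge H_0$ with $\kappa E(H)\ge\nu$. Then $H=O(\nu\log\nu)$. The assumption on $Z$ gives $E(H)\le4E(H-1)<4\nu/\kappa$. By Proposition 6, the supposed algorithm decides satisfiability in $2^{4\delta\nu/\kappa}\nu^{O(1)}$ time. For $\delta=\kappa\delta_0/5$ this contradicts ETH. $\square$

We turn to network $II$. Let $\chi(x)$ be the number of indices $j$ with $x\equiv e_j\pmod{q_j}$. This is the number of clauses satisfied by the assignment that $x$ represents. Thus $\chi(x)\le\mu$, and $F$ is satisfiable exactly when equality holds for some $0\le x<\Lambda$. For an integer $v$, define
$$g(v)=v+\sum_a\lfloor b(a)-\gamma(a)v\rfloor .$$

**PROPOSITION 8.** We have $g(v)\le0$, with equality exactly when $v=Dx$ for an integer $x$ with $\chi(x)=\mu$.

(Proof) At $v=Dx$, the two arcs of index $j$ contribute
$$\left\lfloor\frac{e_j-x}{q_j}\right\rfloor+\left\lfloor\frac{x-e_j}{q_j}\right\rfloor-x.$$
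This is $-x$ if $x\equiv e_j\pmod{q_j}$, and $-x-1$ otherwise. The remaining arcs contribute $-(D-J)x+J-\mu$. Hence $g(Dx)=\chi(x)-\mu$.

Now replace $Dx$ by $Dx-r$, where $0<r<D$. The argument of each floor increases by $\gamma(a)r$. For the last $D-J$ arcs, an integer increases by less than 1. For the first arc of index $j$, a multiple of $1/q_j$ increases by less than $1/q_j$. None of these floors changes.

For the second arc of index $j$, a multiple of $1/q_j$ increases by less than $r/D$. This floor grows by at most 1, and it does not change if $r\le J$, since then $r/D\le1/Q$. So the sum of the floors grows by less than $r$ in every case, and $g(Dx-r)<g(Dx)\le0$. $\square$

**PROPOSITION 9.** Network $II$ has rates in $(0,1]$ and positive capacities. It has $f^I>Y-D\Lambda$ if and only if $F$ is satisfiable. Moreover, $c^*\le Y$ and $\lambda\le PY$.

(Proof) We have $1/P\le b'(a)-b(a)<2/P$ and $|b'(a)|\le J+1$. Also $4/P\le\gamma(a)\le1/2$. It follows that $3/P\le\alpha(a)\le1$ and $1\le c^o(a)\le Y$. Both $\gamma(a)Y$ and $Pb'(a)$ are integers, so $\lambda$ divides $PY$.

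Let $y=Y-v$ for an integer $0\le v<D\Lambda$. Then
$$\alpha(a)y=\gamma(a)Y+\big(b(a)-\gamma(a)v\big)+\big(b'(a)-b(a)-b'(a)v/Y\big).$$
The first term is an integer. The second is a fraction with denominator at most $DQ=P/4$. The third lies in $[0,3/P)$, because $|b'(a)v/Y|\le1/P$. So the third term does not affect the floor, and summation gives

$$\sum_a\lfloor\alpha(a)y\rfloor-y=g(v).\tag{8}$$

Taking $v=0$ shows that the capacities sum to at most $Y$, so $f^I\le Y$. For $y\le Y$ we have $\lfloor\alpha(a)y\rfloor\le c^o(a)$. By (8), $Y-v$ is therefore attainable exactly when $g(v)\ge0$. Proposition 8 completes the proof. $\square$

**THEOREM 10.** Assume SETH. For no $\varepsilon>0$ can $(IP)$ be solved in $\max\{c^*,\lambda\}^{1-\varepsilon}\ell^{O(1)}$ time, even when $V=\{s,t\}$ and $c_o=\beta=0$.

(Proof) In network $II$, the minimality of $\tau$ gives $\tau=O(\nu/\log\nu)$, $p_\tau=O(\nu)$ and
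$$\Lambda\le2^{\nu+\tau}p_\tau=2^{\nu+o(\nu)}.$$
For fixed $w$, the numbers $\mu,Q,J,D,P$ and the construction time are polynomial in $\nu$. By Proposition 9, $\max\{c^*,\lambda\}\le2^{\nu+o(\nu)}$. The supposed algorithm would decide $w$-CNF satisfiability in $2^{(1-\varepsilon)\nu+o(\nu)}$ time for every $w$, contrary to SETH. $\square$

The next theorem shows that Theorem 7 is nearly optimal.

**THEOREM 11.** Let $H\ge16$, $\eta^*\le H$ and $\zeta^*\le Z\le H$. For arbitrary $G$, $c_o$ and $\beta$, the algorithm of Part 3 solves $(IP)$, with bounded error probability, in time
$$2^{O(H\log(Z\log H)/\log H)}\,\ell^{O(1)}.$$

(Proof) If $\eta(a)$ has no large prime factor, it divides $M$. Otherwise $\eta(a)=pk$ with $p$ large and $k\le H/p$, so it divides $pM_p$. Hence the functions (4) have integer coefficients. In the second case,
$$\lfloor\alpha(a)r\rfloor=\big\lfloor\lfloor\zeta(a)r/p\rfloor/k\big\rfloor$$
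is constant for integers $r\in[r_p,r'_p]$. It follows that $z(a)=\lfloor\alpha(a)y\rfloor$ at every integer point satisfying (5).

Every integer $y\in[v,mc^*]$ arises from such a point for some pattern: take $x_0=\lfloor y/M\rfloor$ and $x_p=\lfloor y/(pM_p)\rfloor$. By Proposition 1, some pattern has an integer point in $X(v)$ exactly when some $y\ge v$ is attainable. This proves correctness.

We count the patterns. There are $O(H/\log^2H)$ primes up to $H/\log H$, and each contributes a factor at most $H$ to $M$. So $\log M=O(H/\log H)$. For a large $p$, the function $\lfloor\zeta r/p\rfloor$ changes value at most $\zeta M_p-1$ times on $0\le r<pM_p$. There are thus at most $Z^2M_p$ intervals. By the estimates of Section 2,
$$\sum_{p\text{ large}}\log M_p=O\Big(H\sum_{p\text{ large}}\frac1p\Big)=O\Big(\frac{H\log\log H}{\log H}\Big).$$
There are $O(H/\log H)$ large primes, so the number of patterns is $2^{O(H\log(Z\log H)/\log H)}$.

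It remains to justify the use of Theorem 3. By (5), $X(v)$ lies in a ball whose radius has polynomially many bits. By Proposition 1, it is the projection of a polyhedron in $x$ and the flow variables whose description has size polynomial in $\ell$ and $H$. We discard it if linear programming shows that it is empty.

Otherwise, note that (2) and (5) are inequalities in $x$ with integer data. Their coefficient vectors have 1-norm at most $\Gamma=(m+1)(M+\sum_p pM_p)$. Adding the cube $[-1/(2\Gamma),1/(2\Gamma)]^d$ to $X(v)$, where $d$ is the number of coordinates of $x$, therefore creates no new integer point. The result is a convex body, and linear programming gives it a polynomial-time separation oracle.

Since $d=O(H/\log H)$, each call to Theorem 3 costs $2^{O(H\log\log H/\log H)}\ell^{O(1)}$. The binary search, and the repetitions needed to bound the total error probability, add a factor polynomial in $\ell$ and $H$. $\square$

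The same arguments give bounds in terms of the number $k$ of distinct rates.

**PROPOSITION 12.** A randomized algorithm solves $(IP)$ in $(\log4k)^{O(k)}\ell^{O(1)}$ time. Under ETH, no algorithm solves it in $2^{o(k)}\ell^{O(1)}$ time, even for chains whose rates are unit fractions.

(Proof) Use the integer variable $y\le mc^*$ and, for each rate $\zeta/\eta$, one integer variable $z$ with $0\le\zeta y-\eta z\le\eta-1$. Impose (2) and apply Theorem 3 in dimension $k+1$, as above. For the lower bound, build network $I$ from the first $\nu\ge3$ primes allowed in type U. Its rates are $1$, $1/2$, $1/p_i$, $1/(2p_i)$ and $1/(3p_i)$, so $k\le3\nu+2$. Now apply Proposition 6. $\square$

We close with an example of a register.

**EXAMPLE:** Take type A with $B=7$ and $p=347$, so that $q=1041$. The first bundle has 148 arcs of rate $7/1041$, one arc of rate $5/1041$, and one arc of rate 1 and capacity 1. It admits a real flow of every value up to $\Lambda$. It admits an integral flow only when $y$ is congruent modulo 1041 to one of
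$$(y_0,\dots,y_7)=(0,\ 595,\ 149,\ 744,\ 298,\ 893,\ 447,\ 1).$$
For instance, its rounded capacities sum to 1 at $y=148$, and to 149 at both $y=149$ and $y=150$. Of these three values, only 149 passes.

We have $\Sigma=\{2,5\}$. Four further bundles exclude $595$, $744$, $298$ and $447$, leaving $0$, $1$, $149$ and $893$. The proper residues $149$ and $893$ store one variable. Both are congruent to 2 modulo 3, so using either of them forces every other register in the chain to take a proper residue too.
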